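\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vh}{v_{\mathrm h}}

\title{\LARGE \bf Leading $n$ Nonlinear Drivers Without Traffic Waves: The Worst-Case Gap Has Order $n\log n$ for Analytic Car-Following Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Leading Cruise Control (LCC), one connected and autonomous vehicle (CAV) absorbs perturbations from ahead on behalf of the $n$ human drivers behind it. We determine how much road space this takes when the perturbations are large and the drivers are nonlinear. The drivers are deterministic, uniformly plant stable and initially in equilibrium. They may be heterogeneous, delayed and string unstable. For uniformly analytic car-following laws, an explicit controller keeps all accelerations of order $1/n$ and achieves nonlinear head-to-tail string stability, for every head-vehicle motion in a prescribed velocity range. It uses a gap of order $n\log n$ and needs no individual driver models. We prove that this order is optimal in the worst case over platoons, even for controllers that know every driver and measure every state. Linear drivers need a gap of order at most $n$, so the logarithm is a nonlinear effect. For laws of Gevrey order $\sigma>1$ the worst-case order is exactly $n^\sigma$. The same orders govern the time needed to lead the platoon to a new velocity.
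\end{abstract}

\section{Introduction}

Human drivers tend to amplify velocity fluctuations until they become stop-and-go waves~\cite{sugiyama}, and field experiments show that one automated vehicle can damp such waves~\cite{stern}. Wang, Zheng, Chen, Xu and Li~\cite{lcc,lcc2} formulated this task on an open road as Leading Cruise Control (LCC). A connected and autonomous vehicle (CAV) follows the traffic ahead while it leads $n$ human-driven vehicles (HDVs). For the linearized system they proved that the followers are controllable, and they found numerically that looking behind enlarges the set of head-to-tail string stable gains. Two questions remain. Can one CAV protect arbitrarily many nonlinear, string unstable followers from a large wave? If it can, at what cost?

The cost has mostly been studied after linearization. Wu, Bayen and Mehta~\cite{wu} bounded the number of HDVs that one automated vehicle can stabilize under headway constraints, and Bahavarnia and Taha~\cite{taha} bounded the penetration rate under gain constraints. For a particular controller, Guo, Orosz and Molnar~\cite{guo} computed a trade-off between penetration and average headway. Korbmacher and Tordeux~\cite{korb} showed, under a linear long-wave stability criterion, that spare headway is best given to a single vehicle. In jam-absorption driving, secondary jams behind the absorbing vehicle are also assessed by linear string stability~\cite{nishi}. Simulations show, however, that linear criteria can fail at large amplitudes~\cite{monteil}. Nonlinear results include Lyapunov conditions for connected vehicle networks~\cite{zhang}, the guidance of one driver~\cite{szaksz}, and the stabilization of a ring road in a neighborhood that depends on the number of vehicles~\cite{hayat}. We know of no earlier result that determines the cost of protecting $n$ nonlinear followers at an amplitude independent of $n$.

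We determine this cost up to constant factors. Throughout, the drivers are deterministic and uniformly plant stable, the platoon starts in equilibrium, and perturbations enter through the head vehicle. There are three results.
\begin{itemize}
\item For analytic car-following laws, a cascade of first-order lags protects all $n$ followers with a gap of order $n\log n$. The closed loop is head-to-tail string stable in the nonlinear $L^2$ sense. The drivers may be unknown, different from each other, and delayed. Uncertain behavior and reaction time were both named as open directions in~\cite{lcc}.
\item No controller achieves a smaller order on all such platoons. One nonlinear driver, with the model and parameters used in~\cite{lcc}, placed among suitable linear drivers already forces $n\log n$. If all drivers are linear, order $n$ is enough.
\item The smoothness of the laws sets the cost. For Gevrey order $\sigma>1$, the worst-case gap has exact order $n^\sigma$.
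\end{itemize}

The upper bound adapts three classical ideas: frozen-time stability~\cite{desoer}, the shrinking radius in the Cauchy--Kovalevskaya theorem~\cite{nirenberg}, and the construction of cutoff functions by repeated convolution~\cite[Sec.~1.3]{hormander}. Function theory is a standard source of limitations for linear vehicle strings~\cite{seiler}. Our lower bound applies it to the nonlinear trajectory itself: in the platoon that we construct, the absence of waves forces one spacing to be almost analytic in time.

Section~\ref{sec:model} sets up the model and states the main theorem. Section~\ref{sec:upper} analyzes the controller, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} discusses what remains open.

\section{Modeling Framework for Nonlinear LCC}\label{sec:model}

Consider a single lane with a head vehicle of velocity $\vh$, followed by the CAV (index $0$) and the HDVs $1,\dots,n$. Vehicle $i$ has velocity $v_i$ and spacing $s_i$ to its predecessor. Since $\vh$ is arbitrary, it accounts for any traffic further ahead. Units are fixed once and for all. We fix a velocity range $J=[v_-,v_+]$ of length $\Delta>0$ and a tolerance $0<\delta\le\Delta/10$, and we put $J_\delta=[v_--\delta,v_++\delta]$.

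\subsection{Nonlinear Dynamics of HDVs}

For $1\le i\le n$ the dynamics are
\begin{equation}\label{eq:hdv}
\begin{cases}
\dot s_i(t)=v_{i-1}(t)-v_i(t),\\
\dot v_i(t)=F_i\big(s_i(t-\tau_i),\dot s_i(t-\tau_i),v_i(t-\tau_i)\big),
\end{cases}
\end{equation}
where $F_i$ is locally Lipschitz and $\tau_i\ge0$ is the reaction time. Each driver has an equilibrium spacing $S_i(v)$ for $v\in J_\delta$. Dropping the index, we write $x^*(v)=(S(v),0,v)$, so that $F(x^*(v))=0$. As in~\cite{lcc}, let $\alpha_1(v)=\partial_sF$ and $\alpha_2(v)=\partial_{\dot s}F-\partial_vF$, evaluated at $x^*(v)$.

\begin{definition}[Driver class]
Let $\sigma,\Lambda\ge1$. A driver belongs to $\mathcal D_\sigma(\Lambda)$ if $\tau\le\Lambda$, $S$ is $\Lambda$-Lipschitz, and the following hold for every $v\in J_\delta$.

(H1) On the ball of radius $1/\Lambda$ around $x^*(v)$, $F$ is smooth and $\|D^kF\|\le\Lambda^k(k!)^\sigma$ for all $k\ge1$.

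(H2) The fundamental matrix $\Phi_v$ of
\[
\dot y_1=-y_2,\quad \dot y_2(t)=\alpha_1(v)y_1(t-\tau)-\alpha_2(v)y_2(t-\tau)
\]
satisfies $\|\Phi_v(t)\|\le\Lambda e^{-t/\Lambda}$ for $t\ge0$.
\end{definition}

Condition (H1) means analyticity if $\sigma=1$ and Gevrey regularity if $\sigma>1$. Condition (H2) is plant stability: the driver settles down behind a predecessor of constant velocity. String stability is not assumed at any velocity.

By compactness, any finite set of analytic driver types that are plant stable along a continuous equilibrium curve over $J_\delta$ lies in some $\mathcal D_1(\Lambda)$. Examples are the optimal velocity model (OVM)~\cite{bando} in the form used in~\cite{lcc} and the intelligent driver model~\cite{treiber}, when $J_\delta\subset(0,v_{\max})$ and the delay preserves plant stability.

\subsection{Two Leading Tasks}

The CAV obeys $\dot s_0=\vh-v_0$ and $\dot v_0=u$. For $t\le0$ all vehicles travel at a common velocity $v^*\in J$, with $s_i=S_i(v^*)$ for $i\ge1$. Thus all signals are defined on $\R$. We write $\tilde v=v-v^*$, and $\|\cdot\|_p$ is the norm of $L^p(\R)$.

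\begin{definition}[Wave-free motion]
A motion is wave-free if it exists for all time and always satisfies
\begin{align*}
&v_i\in J_\delta,\quad |\dot v_i|\le\delta &&(0\le i\le n),\\
&|s_i-S_i(v_i)|\le\delta &&(1\le i\le n).
\end{align*}
\end{definition}

We attach a cost to each of the two scenarios of~\cite{lcc}.

\emph{Car-following LCC.} The \emph{gap} of a platoon is the infimum of the numbers $B$ with the following property. For each $v^*\in J$, some causal controller produces a wave-free motion with $\sup_t|s_0(t)-s_0(0)|\le B$ for every measurable $\vh:(0,\infty)\to J$. The controller may be nonlinear and time varying, may be designed for the given drivers, and may measure all states.

\emph{Free-driving LCC.} There is no head vehicle and $v^*=v_+$. The \emph{transfer time} of a platoon is the infimum of the times $T$ for which some input $u$ produces a wave-free motion with $|v_i(t)-v_-|\le\delta$ for all $i$ and all $t\ge T$.

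Let $B_n$ and $T_n$ be the suprema of these costs over all platoons of $n$ drivers from $\mathcal D_\sigma(\Lambda)$. Define
\[
\varphi_1(n)=n\log n,\qquad \varphi_\sigma(n)=n^\sigma\quad(\sigma>1).
\]

\begin{theorem}\label{thm:main}
Fix $J$, $\delta$ and $\sigma\ge1$, and let $\Lambda$ be sufficiently large. There are $c,C>0$ such that, for all large $n$,
\[
c\,\varphi_\sigma(n)\le B_n\le C\varphi_\sigma(n),\quad
c\,\varphi_\sigma(n)\le T_n\le C\varphi_\sigma(n).
\]
The upper bounds hold for every $\Lambda\ge1$. They are attained by one linear controller that serves all platoons in the class and measures nothing behind the CAV.
\end{theorem}

Below, $c$ and $C$ denote positive constants that may change from line to line and depend only on $J,\delta,\sigma,\Lambda$.

\section{Head-to-Tail String Stability at Large Amplitudes}\label{sec:upper}

\subsection{The Controller}

For an integer $N$, the CAV runs the cascade
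\begin{equation}\label{eq:ctrl}
h_k\dot z_k=z_{k-1}-z_k,\quad h_k=(N/k)^\sigma,\quad 1\le k\le N,
\end{equation}
with $z_0=\vh$ and $z_k=v^*$ for $t\le0$. Its own velocity is the last state, $v_0=z_N$, so $u=z_{N-1}-v_0$. The total time headway $H=\sum_kh_k$ satisfies $H\le C\varphi_\sigma(N)$ for $N\ge2$.

\begin{theorem}\label{thm:upper}
There is $L=L(J,\delta,\sigma,\Lambda)$ with the following property. If $N\ge Ln$, then for any $n$ drivers in $\mathcal D_\sigma(\Lambda)$, any $v^*\in J$ and any measurable $\vh$ with values in $J$, the controller \eqref{eq:ctrl} has the following effects.
\begin{enumerate}
\item The motion is wave-free. For $0\le i\le n$,
\[
\|\dot v_i\|_\infty\le4\Delta N^{-\sigma},\qquad \|v_i-v_0\|_\infty\le\delta/2.
\]
\item If $0<\|\tilde v_{\mathrm h}\|_2<\infty$, then $\|\tilde v_i\|_2<\|\tilde v_{\mathrm h}\|_2$ for $0\le i\le n$.
\item $|s_0(t)-s_0(0)|\le\Delta H$ for all $t$.
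\end{enumerate}
\end{theorem}

Statement 2 is the nonlinear form of the head-to-tail string stability studied in~\cite{ge,lcc}. It holds at every follower and does not require small amplitudes.

\subsection{Response of a Single HDV}

Fix a driver in $\mathcal D_\sigma(\Lambda)$ with spacing $s$ and velocity $v$. Its predecessor has velocity $w:\R\to J_\delta$, equal to $v^*$ for $t\le0$. Write $x=(s,\dot s,v)$ and $A^*(w)=(\alpha_1(w),-\alpha_2(w))$. Throughout, $p\in\{2,\infty\}$. The first lemma is the frozen-time argument of~\cite{desoer} with a delay.

\begin{lemma}\label{lem:frozen}
There are $\varepsilon_0,K>0$, uniform over the class, with the following property. Let $t_1\le\infty$. On $(-\infty,t_1)$, suppose that $w$ is $\varepsilon_0$-Lipschitz, that $|A(t)-A^*(w(t))|\le\varepsilon_0$, and that $y$ vanishes for $t\le0$ and solves
\begin{equation}\label{eq:ltv}
\dot y(t)=\big(-y_2(t),\,(Ay)(t-\tau)\big)+f(t).
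\end{equation}
Then $\|y\|_p+\|\dot y\|_p\le K\|f\|_p$, with norms over $(-\infty,t_1)$.
\end{lemma}

\begin{proof}
By (H1), $A^*$ is bounded and Lipschitz on $J_\delta$. Hence $|A(t'-\tau)-A^*(w(t))|\le C\varepsilon_0(1+t-t')$ for $t'\le t$. Fix $t$ and apply variation of constants~\cite{hale} with coefficients frozen at $w(t)$. By (H2),
\begin{multline*}
|y(t)|\le\int_0^t\Lambda e^{-(t-t')/\Lambda}\Big(|f(t')|\\
+C\varepsilon_0(1+t-t')|y(t'-\tau)|\Big)\,dt'.
\end{multline*}
Young's inequality gives $\|y\|_p\le\Lambda^2\|f\|_p+C\varepsilon_0\|y\|_p$ on every interval $(-\infty,t_2)$ with $t_2<t_1$. For small $\varepsilon_0$ the last term is absorbed. The bound on $\dot y$ follows from \eqref{eq:ltv}.
\end{proof}

\begin{lemma}\label{lem:track}
There is $\varepsilon_1>0$, uniform over the class, such that if $w$ is $\varepsilon_1$-Lipschitz, then the follower's motion exists for all time, $|x-x^*(w)|<1/\Lambda$, and $e=(s-S(w),\,v-w)$ satisfies $\|e\|_p\le C\|\dot w\|_p$.
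\end{lemma}

\begin{proof}
We have $x=x^*(w)+(e_1,-e_2,e_2)$. By (H1), there is a constant $\rho>0$ such that $|e|\le\rho$ implies $|x-x^*(w)|<1/\Lambda$ and $F(x)=Ae$ with $|A-A^*(w)|\le\varepsilon_0$. As long as $|e|\le\rho$, the error $e$ solves \eqref{eq:ltv} with $f=-\frac{d}{dt}(S(w),w)$, and $|f|\le2\Lambda|\dot w|$. Lemma~\ref{lem:frozen} gives $\|e\|_p\le2K\Lambda\|\dot w\|_p$ on this time interval. If $\varepsilon_1\le\varepsilon_0$ and $2K\Lambda\varepsilon_1<\rho$, then $|e|$ never reaches $\rho$.
\end{proof}

Iterating an estimate of this kind would lose a constant factor at each vehicle. We instead use a family of norms in which no factor is lost, and only a radius decreases. Put $M_k=(k!)^{\sigma-1}$ and, for $r\ge0$,
\[
[g]_{r,p}=\sum_{k=1}^{N}\frac{r^k\|g^{(k)}\|_p}{k!\,M_{k-1}},\qquad
|g|_{r,p}=\sum_{k=0}^{N-1}\frac{r^k\|g^{(k)}\|_p}{k!\,M_k}.
\]
The function $r\mapsto[g]_{r,p}$ is convex, vanishes at $0$, and has derivative $|\dot g|_{r,p}$. Therefore
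\begin{equation}\label{eq:convex}
[g]_{r,p}+d\,|\dot g|_{r,p}\le[g]_{r+d,p}\qquad(d\ge0).
\end{equation}
Since $M_k$ is nondecreasing and $M_{k+l}\ge M_kM_l$, Leibniz's rule gives
\begin{equation}\label{eq:leibniz}
\sum_{k=0}^{N-1}\frac{r^k\|(Ag)^{(k)}-Ag^{(k)}\|_p}{k!\,M_k}\le[A]_{r,\infty}|g|_{r,p}.
\end{equation}
For $\Psi=DF$, the Fa\`a di Bruno formula reads
\[
\frac{(\Psi(x))^{(k)}}{k!}=\sum_{l=1}^k\sum_{\substack{k_1+\dots+k_l=k\\ k_1,\dots,k_l\ge1}}\!\!\frac{D^l\Psi(x)}{l!}\Big[\frac{x^{(k_1)}}{k_1!},\dots,\frac{x^{(k_l)}}{k_l!}\Big].
\]
By (H1), $\|D^l\Psi\|\le C^l\,l!\,M_{l-1}$. Also $M_{k-1}\ge M_{l-1}M_{k_1-1}\cdots M_{k_l-1}$, because the indices on the right add up to $k-1$. So whenever $x$ stays in the balls of (H1),
\begin{equation}\label{eq:comp}
[DF(x)]_{r,\infty}\le\sum_{l\ge1}\big(C[x]_{r,\infty}\big)^l.
\end{equation}

\begin{lemma}\label{lem:step}
There are $\eta>0$ and $C_1\ge1$, uniform over the class and independent of $N$, with the following property. Let $d=C_1N^{\sigma-1}$ and $d\le R\le N^\sigma$. If $w\in W^{N,\infty}(\R)$ and $[w]_{R,\infty}\le\eta$, then $v\in W^{N,\infty}(\R)$ and
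\begin{equation}\label{eq:step}
[v]_{R-d,p}+\|v-w\|_p\le[w]_{R,p}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $[w]_{R,p}<\infty$. Since $R\ge1$, we have $\|\dot w\|_\infty\le\eta$, so Lemma~\ref{lem:track} applies if $\eta\le\varepsilon_1$. Repeated differentiation of \eqref{eq:hdv} shows that $s,v\in W^{N+1,\infty}(\R)$. The vector $y=(\dot s,\dot v)$ solves \eqref{eq:ltv} with
\begin{gather*}
A=(\partial_sF,\ \partial_vF-\partial_{\dot s}F)(x),\qquad q=\partial_{\dot s}F(x),\\
f(t)=\big(\dot w(t),\,(q\dot w)(t-\tau)\big).
\end{gather*}
By Lemma~\ref{lem:track}, $|A-A^*(w)|\le C\eta\le\varepsilon_0$ for small $\eta$.

For $k\le N-1$, the derivative $y^{(k)}$ solves \eqref{eq:ltv} with the same $A$. Its forcing is $f^{(k)}$ plus the delayed term $(0,(Ay)^{(k)}-Ay^{(k)})$, which contains only lower derivatives of $y$. By Lemma~\ref{lem:frozen} and induction, $y,\dots,y^{(N)}\in L^p$. Summing the estimates of that lemma and using \eqref{eq:leibniz} gives
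\begin{multline*}
|y|_{r,p}+|\dot y|_{r,p}\le K[A]_{r,\infty}|y|_{r,p}\\
+K\big(1+\|q\|_\infty+[q]_{r,\infty}\big)|\dot w|_{r,p}.
\end{multline*}
By \eqref{eq:comp}, there is $\eta_1>0$ such that $[x]_{r,\infty}\le\eta_1$ implies $K[A]_{r,\infty}\le1/2$ and $[q]_{r,\infty}\le1$. For such $r$,
\begin{equation}\label{eq:y}
|y|_{r,p}+|\dot y|_{r,p}\le C_1|\dot w|_{r,p}.
\end{equation}
Now $\dot x=(y_1,\dot y_1,y_2)$. Integrating \eqref{eq:y} with $p=\infty$ in $r$ shows that $[x]_{r,\infty}\le\eta_1$ implies $[x]_{r,\infty}\le C_1[w]_{r,\infty}$. Choose $\eta<\eta_1/C_1$. By continuity in $r$, starting from $r=0$, we get $[x]_{r,\infty}\le\eta_1$, and hence \eqref{eq:y}, for all $r\le R$.

Finally, $v-w=-y_1$. In $[y_1]_{r,p}$ we use $1/M_{k-1}\le N^{\sigma-1}/M_k$ for the terms $k<N$. The term $k=N$ is at most $(r/N)|\dot y|_{r,p}$, and $r/N\le N^{\sigma-1}$. Thus
\[
\|y_1\|_p+[y_1]_{r,p}\le N^{\sigma-1}\big(|y|_{r,p}+|\dot y|_{r,p}\big)\le d\,|\dot w|_{r,p}.
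\]
Taking $r=R-d$ and applying \eqref{eq:convex} proves \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: the CAV.} The $k$th lag in \eqref{eq:ctrl} is convolution with a probability density. Hence every $z_k$ takes values in $J$, and $\|\dot z_1\|_\infty\le\Delta N^{-\sigma}$. The $k$th lag followed by differentiation has norm at most $2/h_k$ on $L^p$. Giving one derivative to each of the lags $2,\dots,k$, we obtain
\[
\|v_0^{(k)}\|_p\le\frac{2^{k-1}(k!)^\sigma}{N^{\sigma(k-1)}}\|\dot z_1\|_p,\qquad1\le k\le N.
\]
Put $R=\gamma N^\sigma$. For a small constant $\gamma\in(0,1)$,
\[
[v_0]_{R,p}\le R\|\dot z_1\|_p\sum_{k\ge1}(2\gamma)^{k-1}k^{\sigma-1}\le2R\|\dot z_1\|_p.
\]
Fix $\gamma$ so that in addition $2\gamma\Delta\le\min(\eta,\delta/2)$.

\emph{Step 2: the followers.} Take $L\ge2C_1/\gamma$. Then $R-nd\ge R/2$. We claim that, for $0\le i\le n$,
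\begin{equation}\label{eq:induct}
[v_i]_{R-id,p}+\|v_i-v_0\|_p\le2R\|\dot z_1\|_p.
\end{equation}
For $p=\infty$ the right side is at most $\min(\eta,\delta/2)$. So \eqref{eq:induct} for $i-1$ shows that $w=v_{i-1}$ takes values in $J_\delta$ and satisfies the hypotheses of Lemma~\ref{lem:step}. That lemma gives \eqref{eq:induct} for $i$. Keeping only the first-derivative term,
\begin{equation}\label{eq:acc}
\|\dot v_i\|_p\le4\|\dot z_1\|_p.
\end{equation}
Lemma~\ref{lem:track} now gives $|s_i-S_i(v_i)|\le CN^{-\sigma}$. Statement 1 follows for large $L$.

\emph{Step 3: energy.} Let $\tilde v_{\mathrm h}\in L^2$, and consider a follower $v=v_i$ with predecessor $w=v_{i-1}$. By \eqref{eq:induct}, $\tilde w$ and $\dot w$ lie in $L^2$, so $\tilde w(t)\to0$. The spacing $s$ is bounded, and $\int S(w)\dot w\,dt=0$. Integration by parts gives $\int\dot s\,\tilde w\,dt=-\int e_1\dot w\,dt$. Since $\tilde v=\tilde w-\dot s$ and $\dot s=-e_2$, Lemma~\ref{lem:track} and \eqref{eq:acc} yield
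\[
\|\tilde v\|_2^2-\|\tilde w\|_2^2=\|e_2\|_2^2+2\!\int\! e_1\dot w\,dt\le C\|\dot z_1\|_2^2.
\]
From $\tilde v_{\mathrm h}=\tilde z_1+N^\sigma\dot z_1$ we get
\[
\|\tilde v_0\|_2^2\le\|\tilde z_1\|_2^2=\|\tilde v_{\mathrm h}\|_2^2-N^{2\sigma}\|\dot z_1\|_2^2.
\]
Hence $\|\tilde v_i\|_2^2\le\|\tilde v_{\mathrm h}\|_2^2-(N^{2\sigma}-Cn)\|\dot z_1\|_2^2$. This proves statement 2 for large $L$.

\emph{Step 4: the gap.} Summing \eqref{eq:ctrl} gives $\dot s_0=\sum_kh_k\dot z_k$. Therefore $s_0(t)-s_0(0)=\sum_kh_k(z_k(t)-v^*)$, which proves statement 3. \hfill$\blacksquare$

The upper bounds of Theorem~\ref{thm:main} follow with $N=\lceil Ln\rceil$. Statement 3 bounds $B_n$. For $T_n$, feed \eqref{eq:ctrl} with a step from $v_+$ to $v_-$. The impulse response of the cascade is a probability density with mean $H$, so Markov's inequality gives $v_0(t)-v_-\le\Delta H/t$. With statement 1 this yields $T_n\le2\Delta H/\delta$.

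\subsection{Comparison with Linear Drivers}

We use the Carlson--Beurling inequality~\cite{brenner}: a Fourier multiplier $\psi\in H^1(\R)$ has a kernel whose $L^1$ norm is at most
\begin{equation}\label{eq:cb}
C\|\psi\|_2^{1/2}\|\psi'\|_2^{1/2}.
\end{equation}

\begin{proposition}\label{prop:lin}
If the drivers belong to $\mathcal D_\sigma(\Lambda)$ and every $F_i$ is affine, then the gap and the transfer time are at most $Cn$.
\end{proposition}

\begin{proof}
By (H2), the transfer function $G_i$ from $\tilde v_{i-1}$ to $\tilde v_i$ has an impulse response bounded by $Ce^{-t/\Lambda}$, and $G_i(0)=1$. Thus $|G_i(j\omega)|^2$ is even and has a bounded second derivative, so $|G_i(j\omega)|\le|1+jC_2\omega|$ for a constant $C_2$.

Use a cascade of $n$ lags with time constant $C_2$ and two lags with time constant $h\ge n$. The multiplier from $\tilde v_{\mathrm h}$ to $\dot v_i$ is $\psi=j\omega(1+jh\omega)^{-2}\psi_1$. Here $\psi_1$ is a product of $n$ factors with modulus at most one and bounded derivative. Hence $\|\psi\|_2\le Ch^{-3/2}$ and $\|\psi'\|_2\le Ch^{-1/2}$, and \eqref{eq:cb} gives $\|\dot v_i\|_\infty\le C/h$. If $h$ is a large multiple of $n$, Lemma~\ref{lem:track} and induction give $\|v_i-v_0\|_\infty\le Ci/h\le\delta/2$ and a wave-free motion. The costs are bounded as above, with $H=2h+C_2n$.
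\end{proof}

\section{Fundamental Limits of LCC Systems}\label{sec:lower}

The estimates of this section hold for every wave-free motion, however it is generated. After a change of the unit of length and of the moving frame, we may assume $J=[10,20]$ and $\delta\le1$. We write $\|\cdot\|=\|\cdot\|_\infty$ and take $n$ large.

\subsection{A Platoon with One Nonlinear Driver}

All drivers follow the undelayed OVM
\[
F=0.6\,(V(s)-v)+\beta\dot s.
\]
Let $m=\lceil n/2\rceil$. The drivers $i<m$ have $\beta=1.5$ and the others have $\beta=0.9$. Every driver except $m$ uses the linear policy $V_0(s)=15+\frac\pi2(s-20)$. For $\sigma=1$, driver $m$ uses the policy of~\cite{lcc},
\begin{equation}\label{eq:cos}
V(s)=15\Big(1-\cos\frac{\pi(s-5)}{30}\Big),\qquad5\le s\le35,
\end{equation}
extended by constants. For $\sigma>1$, driver $m$ uses
\begin{equation}\label{eq:ripple}
V(s)=V_0(s)+e^{-\kappa n}\cos(n^\sigma s),
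\end{equation}
where $\kappa>0$ is an absolute constant fixed in Section~\ref{sec:gevrey}. We have $e^{-\kappa n}n^{\sigma k}\le((\sigma/\kappa)^kk!)^\sigma$, and $1\le V'\le2$ in \eqref{eq:ripple}. So in both cases the platoon lies in $\mathcal D_\sigma(\Lambda)$ for some $\Lambda$ independent of $n$.

\begin{theorem}\label{thm:lower}
For all large $n$, the following statements hold.
\begin{enumerate}
\item With \eqref{eq:cos}, any two wave-free motions that coincide for $t\le t_0$ have spacings $s_m,\bar s_m$ satisfying, for $t\ge t_0$,
\begin{equation}\label{eq:rigid}
|s_m(t)-\bar s_m(t)|\le Cn\exp\big(-cn\,e^{-C(t-t_0)/n}\big).
\end{equation}
\item With \eqref{eq:ripple}, every wave-free motion has $\|\dot s_m\|\le Cn^{-\sigma}$.
\end{enumerate}
\end{theorem}

The rear half of the platoon amplifies a band of frequencies, and the front half prevents the CAV from acting in that band. Driver $m$ must therefore move so that its nonlinearity generates almost nothing there. We first make this precise.

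\subsection{A Forbidden Frequency Band}

Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $P_r$ be the convolution operator with multiplier $\chi(\omega/r)$, acting on bounded functions. Set
\[
a=0.01,\qquad b=0.3,\qquad\Pi=P_b-P_a.
\]
The \emph{spectrum} of a bounded function is the support of its Fourier transform. A bounded $g$ with spectrum in $[-1,1]$ extends to an entire function, and~\cite{boas}
\begin{equation}\label{eq:bern}
|g(z)|\le\|g\|e^{|\operatorname{Im}z|},\qquad\|\dot g\|\le\|g\|.
\end{equation}
Write $s=s_m$ and $w=v_{m-1}$. The dynamics of driver $m$ are
\begin{equation}\label{eq:mid}
\ddot s+1.5\,\dot s+0.6\,V(s)=f,\qquad f=\dot w+0.6\,w.
\end{equation}

\begin{lemma}\label{lem:gap}
There are absolute constants $c_0,C>0$, independent of the policy of driver $m$, such that every wave-free motion satisfies
\[
\|(1-P_a)f\|+\|\Pi s\|+\|\Pi V(s)\|\le Ce^{-c_0n}.
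\]
Moreover, $\|f^{(k)}\|\le C_kn^{-k/4}$ for each fixed $k\ge1$ and all large $n$.
\end{lemma}

\begin{proof}
Put $\mu=0.3\pi$. A linear driver has transfer function
\[
G(j\omega)=\frac{\mu+j\beta\omega}{\mu-\omega^2+j(0.6+\beta)\omega},
\]
and
\[
|G(j\omega)|^{-2}=1+\frac{\omega^2(\omega^2+0.36+1.2\beta-2\mu)}{\mu^2+\beta^2\omega^2}.
\]
The number $0.36+1.2\beta-2\mu$ exceeds $0.27$ for $\beta=1.5$ and is below $-0.44$ for $\beta=0.9$. So the front drivers satisfy $|G_{\rm f}|^2\le(1+\omega^2/4)^{-1}$ for all $\omega$. The rear drivers satisfy $|G_{\rm r}|\ge1+c$ for $a\le|\omega|\le2b$.

We have $\tilde w=G_{\rm f}^{m-1}\tilde v_0$ and $\tilde v_n=G_{\rm r}^{n-m}\tilde v_m$, with $\|\tilde v_0\|,\|\tilde v_n\|\le11$. For $k=0,1$, the multiplier $(j\omega)^k(1-\chi(\omega/a))G_{\rm f}^{m-1}$ is exponentially small in $H^1$. By \eqref{eq:cb}, $\|(1-P_a)f\|\le Ce^{-cn}$.

Let $\psi=(\chi(\omega/b)-\chi(\omega/a))/(j\omega)$, which is supported in $a\le|\omega|\le2b$. Since $s$ is bounded and $\dot s=\tilde w-\tilde v_m$,
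\[
\Pi s=\psi G_{\rm f}^{m-1}\tilde v_0-\psi G_{\rm r}^{-(n-m)}\tilde v_n.
\]
Both multipliers are exponentially small in $H^1$, so $\|\Pi s\|\le Ce^{-cn}$. By \eqref{eq:bern}, the same holds for $\Pi\dot s$ and $\Pi\ddot s$. Applying $\Pi=P_b(1-P_a)$ to \eqref{eq:mid} then bounds $\Pi V(s)$.

Finally, $(j\omega)^kG_{\rm f}^{m-1}$ has $L^2$ norm at most $C_kn^{-k/2-1/4}$, and its derivative has $L^2$ norm at most $C_kn^{-k/2+3/4}$. By \eqref{eq:cb}, $\|w^{(k)}\|\le C_kn^{1/4-k/2}\le C_kn^{-k/4}$ for $k\ge1$.
\end{proof}

\subsection{The Analytic Case}

We prove statement 1 of Theorem~\ref{thm:lower}. The symbol $O(\cdot)$ refers to the supremum norm on $\R$, and $g_1\approx g_2$ means $g_1-g_2=O(e^{-cn})$. All constants are uniform over wave-free motions. Put
\[
\theta=\pi(s-5)/30,\qquad X=\cos\theta,\qquad Y=\sin\theta.
\]
A wave-free motion has $v_m\in[9,21]$, and hence $s\in[15,25]$. Thus $\sqrt3/2\le Y\le1$, and \eqref{eq:mid} becomes
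\begin{equation}\label{eq:theta}
\ddot\theta+1.5\,\dot\theta-\mu X=\pi(f-9)/30.
\end{equation}

\emph{Step 1: the motion is slow.} If $g,\dot g,\ddot g$ are bounded on $\R$, then
\begin{equation}\label{eq:apriori}
\|g\|+\|\dot g\|\le C\|\ddot g+1.5\,\dot g+\mu Yg\|.
\end{equation}
Indeed, the operator on the right is $(\frac d{dt}+\frac34)^2+(\mu Y-\frac9{16})$. The inverse of $\frac d{dt}+\frac34$ has norm $\frac43$ on bounded functions, and $|\mu Y-\frac9{16}|<0.4<\frac9{16}$. Differentiating \eqref{eq:theta} and applying \eqref{eq:apriori} to $g=\dot\theta$ gives
\[
\varepsilon:=\|\dot\theta\|\le C\|\dot f\|\le Cn^{-1/4}.
\]

\emph{Step 2: all high frequencies are exponentially small.} Set
\begin{gather*}
\theta_\ell=P_a\theta,\qquad X_\ell=P_aX,\qquad Y_\ell=P_{5a}Y,\\
\xi=\theta-\theta_\ell,\quad\zeta=X-X_\ell,\quad Z=\|\xi\|+\|\dot\xi\|+\|\zeta\|.
\end{gather*}
Lemma~\ref{lem:gap} gives $P_b\xi=\Pi\theta\approx0$ and $P_b\zeta=\Pi X\approx0$. Applying $1-P_a$ to \eqref{eq:theta} gives
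\begin{equation}\label{eq:xi}
\ddot\xi+1.5\,\dot\xi-\mu\zeta\approx0.
\end{equation}
For bounded Lipschitz $g$ we have $(1-P_r)g=K_r*\dot g$, where $K_r$ is the unit step minus the step response of $P_r$. This kernel is integrable, and it annihilates bounded functions with spectrum in $(-r,r)$.

First, $\dot Y=X\dot\theta=X_\ell\dot\theta_\ell+O(Z)$, and $X_\ell\dot\theta_\ell$ has spectrum in $[-4a,4a]$. Convolution with $K_{5a}$ gives
\begin{equation}\label{eq:Y}
Y=Y_\ell+O(Z).
\end{equation}
Next put $g=\zeta+Y\xi$. Using $\dot X=-Y\dot\theta$, then \eqref{eq:Y} and $\|\dot\theta_\ell\|+\|\dot Y\|\le C\varepsilon$, we find
\[
\dot g=-\dot X_\ell-Y\dot\theta_\ell+\dot Y\xi=-\dot X_\ell-Y_\ell\dot\theta_\ell+O(\varepsilon Z).
\]
The two explicit terms on the right have spectrum in $[-12a,12a]\subset(-b,b)$. Hence $(1-P_b)g=O(\varepsilon Z)$. Since $Y$ is $\varepsilon$-Lipschitz and the kernel of $P_b$ decays rapidly, we also have
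\[
P_bg=P_b\zeta+YP_b\xi+O(\varepsilon Z)=O(\varepsilon Z+e^{-cn}).
\]
Therefore $\zeta=-Y\xi+O(\varepsilon Z+e^{-cn})$. Substituting this in \eqref{eq:xi} and using \eqref{eq:apriori} gives $Z\le C(\varepsilon Z+e^{-cn})$. As $\varepsilon\le Cn^{-1/4}$, we conclude that $Z\le Ce^{-cn}$.

\emph{Step 3: extension to a strip of width proportional to $n$.} Put $E=X_\ell+jY_\ell$. By Step 2, $E\approx e^{j\theta}$ and $\frac d{dt}e^{j\theta}\approx j\dot\theta_\ell E$. Apply $P_b$ to the second relation. The operator $\frac d{dt}P_b$ is bounded, and $P_b$ fixes both $E$ and $\dot\theta_\ell E$. It follows that
\[
Q:=\dot E-j\dot\theta_\ell E\approx0.
\]
The functions $\theta_\ell$, $E$ and $Q$ have spectrum in $[-1,1]$. So they are entire, the identity defining $Q$ holds on $\mathbb C$, and \eqref{eq:bern} gives
\[
|E(z)|\le2e^{|\operatorname{Im}z|},\qquad|Q(z)|\le Ce^{-cn+|\operatorname{Im}z|}.
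\]

We use the following consequence of the minimum modulus theorem~\cite[Ch.~I, Thm.~11]{levin}. If $g$ is holomorphic with $|g|\le M$ on $|z|\le2eR$, and $g(0)=1$, then $|g|\ge M^{-C}$ on some circle $|z|=r$ with $R/2\le r\le R$. The constant $C$ is absolute.

Fix $t\in\R$ and $R\ge1$. Since $|E(t)|\ge1/2$, this result applied to $E(t+z)/E(t)$ gives a circle centered at $t$, with radius in $[R/2,R]$, on which $|E|\ge e^{-CR}$. The entire function $\theta_\ell'$ has zero integral over this circle. So the number of zeros of $E$ inside it is
\[
\Big|\frac1{2\pi j}\oint\frac{E'}{E}\Big|=\Big|\frac1{2\pi j}\oint\frac QE\Big|\le CRe^{-cn+CR}.
\]
This is less than $1$ if $R=4c_1n$ with a small constant $c_1>0$. As $t$ was arbitrary, $E$ has no zeros in $|\operatorname{Im}z|<2c_1n$.

On this strip define $\Theta=-j\log E$, choosing the branch with $\Theta\approx\theta$ on $\R$. Then $\operatorname{Re}(j\Theta)=\log|E|\le Cn$ in the strip, and $|\Theta|\le C$ on $\R$. The Borel--Carath\'eodory inequality on disks with real centers gives
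\begin{equation}\label{eq:strip}
|\Theta(z)|\le Cn\qquad\text{for }|\operatorname{Im}z|\le c_1n.
\end{equation}

\emph{Step 4: propagation of smallness.} Let $\Theta,\bar\Theta$ belong to the two motions, and translate time so that $t_0=0$. With $C$ from \eqref{eq:strip}, the function $g=(\Theta-\bar\Theta)/(2Cn)$ has modulus at most $1$ on the strip $|\operatorname{Im}z|\le c_1n$, and at most $e^{-cn}$ on $(-\infty,0]$.

The map $z\mapsto(e^{\pi z/(c_1n)}-1)^{1/2}$ sends the open strip, slit along $(-\infty,0]$, conformally onto the right half-plane. It sends the slit to the segment between $-j$ and $j$. The harmonic measure of the slit at $t>0$ is therefore
\[
\tfrac2\pi\arcsin e^{-\pi t/(2c_1n)}\ge\tfrac2\pi e^{-\pi t/(2c_1n)}.
\]
The two-constants theorem~\cite{ransford} gives $|g(t)|\le\exp(-cn\,e^{-Ct/n})$. Since $\Theta\approx\theta$ and $\bar\Theta\approx\bar\theta$, this proves \eqref{eq:rigid}. \hfill$\blacksquare$

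\subsection{The Gevrey Case}\label{sec:gevrey}

We prove statement 2 of Theorem~\ref{thm:lower}, with $\kappa=c_0/2$. Lemma~\ref{lem:gap} and \eqref{eq:ripple} give $\|\Pi\cos(n^\sigma s)\|\le Ce^{-\kappa n}$.

Let $\hat s$ be the bounded solution on $\R$ of \eqref{eq:mid} with $V$ replaced by $V_0$ and the same $f$. This linear equation is stable. Hence $\hat s$ is constant for $t\le0$, $\|\hat s^{(k)}\|\le C_kn^{-k/4}$ for $k\ge1$, and
\[
\|s-\hat s\|+\|\dot s-\dot{\hat s}\|\le Ce^{-\kappa n}.
\]
The phase $\phi=n^\sigma\hat s$ therefore satisfies $\|\Pi\cos\phi\|=o(1)$ as $n\to\infty$, uniformly over wave-free motions.

We claim that $\|\dot\phi\|\le0.1$. Otherwise, let $t_1$ be the first time at which $|\dot\phi|=0.1$, and let $t_2\le\infty$ be the first time at which $|\dot\phi|=0.2$. Fix an integer $k>4\sigma$. The Landau--Kolmogorov inequality $\|\dot g\|\le C_k\|g\|^{1-1/k}\|g^{(k)}\|^{1/k}$ holds on a line or half-line. Applied to $g=\dot\phi$ on $(-\infty,t_2)$, it gives
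\[
\sup_{t<t_2}|\ddot\phi(t)|\le C_k\big(n^{\sigma-(k+1)/4}\big)^{1/k}=o(1).
\]
Thus $t_2-t_1\to\infty$. On every fixed interval around $t_1$, $\cos\phi$ is then within $o(1)$ of a unit sinusoid of frequency $0.1$. The operator $\Pi$ has a fixed integrable kernel and preserves such sinusoids. So $\|\Pi\cos\phi\|\ge1-o(1)$, a contradiction.

The claim gives $\|\dot s\|\le0.1\,n^{-\sigma}+Ce^{-\kappa n}\le Cn^{-\sigma}$. \hfill$\blacksquare$

\subsection{Lower Bounds in Theorem~\ref{thm:main}}

Consider any wave-free motion that starts from $v^*=20$. For $\sigma=1$, compare it with the equilibrium motion. The right side of \eqref{eq:rigid} is at most $Cne^{-c\sqrt n}$ for $0\le t\le(n\log n)/(2C)$. For $\sigma>1$, use statement 2. In both cases there is $t_*=c\,\varphi_\sigma(n)$ such that $|s_m(t)-s_m(0)|\le1/2$ on $[0,t_*]$.

The policy $V$ is $2$-Lipschitz, $v_m=V(S_m(v_m))$, and $|s_m-S_m(v_m)|\le1$. Hence
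\begin{equation}\label{eq:stuck}
v_m(t)\ge17\qquad(0\le t\le t_*).
\end{equation}
This gives $T_n\ge t_*$.

For the gap, let $\vh=10$ for $t>0$. Then $\sum_{i=0}^m\dot s_i=\vh-v_m\le-7$ on $[0,t_*]$. Every HDV spacing stays in $[14,26]$, so
\[
s_0(0)-s_0(t_*)\ge7t_*-12n\ge c\,\varphi_\sigma(n).
\]
This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\begin{remark}
The last inequality is a loss of spacing. If the CAV leads this platoon with a smaller initial gap and the head vehicle brakes, then either the CAV collides or the motion is not wave-free. By \eqref{eq:stuck}, announcing the braking a time $t_*/2$ in advance does not change the order of the gap. Yet if driver $m$ is replaced by a linear driver, Proposition~\ref{prop:lin} reduces the gap to $O(n)$.
\end{remark}

\begin{remark}
For $\sigma=1$, R\'enyi's representation of exponential order statistics~\cite{renyi} shows that the step response of \eqref{eq:ctrl} is $(1-e^{-t/N})^N$. This behaves like $\exp(-Ne^{-t/N})$ for $t\gg N$, the same double-exponential form as the obstruction \eqref{eq:rigid}. Shared among the $n+1$ vehicles, the optimal worst-case gap adds a headway of order $\log n$ per vehicle. For a single packet, this is a controller-independent version of the trade-off between penetration and compactness observed in~\cite{guo}.
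\end{remark}

\section{Conclusions}\label{sec:concl}

One CAV can protect any number of plant stable, string unstable drivers, initially in equilibrium, from large perturbations of the head vehicle. In the worst case over platoons, the gap and the transfer time have order $n\log n$ for analytic laws and $n^\sigma$ for Gevrey laws of order $\sigma>1$. For these two costs, looking behind and knowing the drivers improve the worst case by at most a constant factor.

The results do not cover noise or initial errors among the followers. The controller \eqref{eq:ctrl} cannot see such perturbations, and string unstable drivers amplify them, so looking behind may well be valuable there. The constants have not been optimized, and the single-lane model excludes vehicles cutting into the gap. Finally, the lower bounds use heterogeneous platoons. Whether a platoon of identical, known OVM drivers also requires the factor $\log n$ is left open.

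\end{document}
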